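# Shift Invariance Rules Out Good Locally Testable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

There are error-correcting codes of constant rate and constant distance that can be tested with a constant number of queries. We show that no such code is closed under circular shifts. Babai, Shpilka and Štefankovič proved this for linear codes. Our result covers nonlinear codes, every fixed alphabet, and adaptive testers with two-sided error. We view a tester as a linear classifier on local patterns, whose margin under shift invariance is limited by the DC component of its weights. At length $n$, a $q$-query tester that accepts every codeword has margin at most $q^{O(q)}\log\log n/\log n$. We also construct good nonlinear cyclic codes that have constant-query testers of margin $\Omega(1/\log^3 n)$. The best margin is therefore $(\log n)^{-\Theta(1)}$, whereas for linear codes it is zero.

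## 1 Introduction

In *local testing*, a randomized algorithm reads a few symbols of a long word and must tell codewords from words that are far from the code. A family of codes is *good* if its rate and relative distance are bounded away from zero. Dinur et al. (2022) and Panteleev and Kalachev (2022a) constructed good locally testable codes.

Can such a code be *cyclic*, that is, closed under circular shifts? Babai et al. (2005) showed that a linear one cannot. They proved more: a constant-query tester that always accepts a good linear cyclic code must also always accept some distant word. Their proof is algebraic, and to our knowledge the nonlinear case has remained open.

A simple example shows why that case is different. Take a good locally testable code, add a track with one identifiable spot marking the origin, and include all shifts. A tester that lands on the mark can run the original test. With some care the new code is good and cyclic, and every non-codeword has a positive chance of rejection. So the strong conclusion of Babai et al. is false without linearity. However, the tester finds the mark with probability only $1/n$. The question is whether a better marking can avoid this loss.

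The example resembles one that Singla et al. (2021) used to study adversarial robustness. A white dot and a black dot are easy to separate, but the margin collapses when all their shifts must be separated too. Their explanation is that averaging over shifts leaves a linear classifier with only its constant, or DC, component.

Section 3 applies this idea to testers. The rejection probability is linear in the indicators of local patterns, and its DC component depends only on the offsets between queries. From this we show that the margin of a one-sided tester tends to zero. Section 4 treats two-sided error. Section 5 gives constructions showing that the decay can be as slow as a power of $\log n$.

**We prove that no good code, linear or not, is both shift invariant and locally testable, and we determine the best margin of a constant-query tester up to the power of $\log n$.**

## 2 Related Work

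### 2.1 Symmetry and local testing

The closest result is that of Babai et al. (2005). For linear codes and a constant number of queries their conclusion is stronger than ours. Much larger symmetry groups are known to force very low rate. Ben-Sasson and Sudan (2011) show this for linear affine-invariant testable codes, and Bhattacharyya and Gopi (2017) treat nonlinear ones. These arguments use the affine group, while we assume only translations.

Dinur and Kaufman (2011) rule out good codes whose testers have very many constraints. They assume that the constraints are equally likely and that in each one any $q-1$ symbols determine the last. We make neither assumption.

### 2.2 Shift invariance and margins

Singla et al. (2021, Theorem 1) prove that the best linear margin between two shift-closed classes is the gap between their DC components. We use their averaging argument in a space of local features. Symmetrizing a tester is also an established step in property testing (Goldreich and Trevisan, 2003). Our task is to show that the margin left after averaging is small.

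### 2.3 Tools

Lemma 1 is a form of the sparsification lemma of Impagliazzo et al. (2001), with a bound like that of Calabro et al. (2006). Our proof of it also borrows the bookkeeping of the container method (Campos and Samotij, 2024). Lemma 2 uses min-wise hashing (Broder, 1997). Conditioning on random coordinates to remove correlations, as in Section 4, follows Montanari (2008) and Raghavendra and Tan (2012).

Our constructions start from expander codes (Sipser and Spielman, 1996) on cyclic lifts, and from their lifted products, both studied by Panteleev and Kalachev (2022b). We analyze the products with the local correction method of Dinur et al. (2022).

## 3 Shift invariance and the margin of a local test

Let $\Gamma$ be an abelian group of order $n$ and $\Sigma$ a finite alphabet. Circular shifts correspond to $\Gamma=\mathbb Z_n$. The shift of $y\in\Sigma^\Gamma$ by $g$ is given by $y^g_v=y_{v-g}$. We write $\operatorname{dist}$ for relative Hamming distance, and logarithms have base 2.

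A *$(\rho,\delta)$-code* is a set $C\subseteq\Sigma^\Gamma$ with $|C|\ge 2^{\rho n}$ whose distinct words are at distance at least $\delta$. Here $\rho,\delta>0$. The code is *shift invariant* if it contains every shift of each of its words.

A *$q$-query tester* is a random decision tree of depth at most $q$. Let $R(y)$ be the probability that it rejects $y$. The tester is *one-sided* if $R=0$ on $C$. Its *margin at distance $\varepsilon$* is
$$\min_{\operatorname{dist}(y,C)\ge\varepsilon}R(y)-\max_{c\in C}R(c).$$
A family of codes is *locally testable* if, for each $\varepsilon>0$, it has testers with a bounded number of queries and margin bounded away from zero.

A *pattern* is an assignment of symbols to some positions. We regard patterns and words as subsets of $\Gamma\times\Sigma$. If $w_F$ is the probability that the pattern $F$ labels a rejecting leaf, then
$$R(y)=\sum_{|F|\le q}w_F\,\mathbf 1[F\subseteq y],\qquad \sum_F w_F\le|\Sigma|^q.$$
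Shifts permute these features. The DC component of $w$ is $\bar w_F=\frac1n\sum_g w_{F^g}$, and its score is
$$\bar R(y)=\sum_F\bar w_F\,\mathbf 1[F\subseteq y]=\frac1n\sum_g R(y^g).\tag{1}$$
If $C$ is shift invariant, all shifts of $y$ are equally far from $C$, and one of them has $R(y^g)\le\bar R(y)$. So it is enough to fool $\bar R$.

**Theorem 1.** *For every $\Sigma$ and $\rho$ there is a constant $K$ with the following property. Let $0<\varepsilon\le\delta/3$ and $n\ge n_0(\varepsilon)$. Given a shift-invariant $(\rho,\delta)$-code $C$ and a one-sided $q$-query tester, there is a word $y$ with*
$$\varepsilon\le\operatorname{dist}(y,C)\le2\varepsilon\qquad\text{and}\qquad R(y)\le (Kq)^{3q}\,\frac{\log\log n}{\log n}.$$

All proofs are in the supplementary material. The idea here is to splice two codewords. We choose them so that one list of $O(n)$ short patterns explains why both pass every test. The spliced word can then be rejected only through a listed pattern that crosses the seam.

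After averaging, the weight of a pair of positions depends only on their offset. Few offsets have large weight, and because shifts commute we can choose a seam that these offsets rarely cross. The other offsets may cross it often, but $O(n)$ such pairs carry little weight in total.

**Corollary 1.** *A one-sided tester for a good shift-invariant code that has constant margin at distance $\delta/3$ makes at least $(\frac13-o(1))\frac{\log\log n}{\log\log\log n}$ queries.*

**Note 1.** If $C$ is instead invariant under a doubly transitive group, Theorem 1 holds with the bound $(Kq)^{3q}/n$.

## 4 Shift invariance and two-sided error

A tester that may reject codewords can compare the frequencies of patterns, so Theorem 1 does not apply to it. Define a *$q$-local score* to be an average of functions $\Sigma^\Gamma\to[0,1]$, each depending on at most $q$ positions. The positions need not be adjacent. After an affine rescaling, this includes every linear classifier with weights of bounded $\ell_1$ norm on bounded $q$-local features.

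**Theorem 2.** *Fix $\Sigma,\rho,\delta$ and $q$, and put $\beta=4^{-q-1}$. For every shift-invariant $(\rho,\delta)$-code $C$ of sufficiently large length and every $q$-local score $R$, there is a word $y$ with*
$$\operatorname{dist}(y,C)\ge\delta^2/4\qquad\text{and}\qquad R(y)\le\max_{c\in C}R(c)+O\big((\log n)^{-\beta}\big).$$

This time we splice two random codewords that agree on a random set of positions. A symbol at a rarely used offset looks like one more member of that set, so it adds almost no information. The spliced word therefore has nearly the same averaged statistics as a codeword.

A decision tree of depth $q$ depends on at most $|\Sigma|^q$ positions. Hence Theorem 2 applies to all testers with a bounded number of queries.

**Corollary 2.** *No good family of shift-invariant codes over a fixed alphabet is locally testable, even by adaptive testers with two-sided error.*

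## 5 Constructions

We now return to the example in the introduction. If the original code is already invariant under a shift by $\ell$, the mark can be repeated every $\ell$ positions. The tester then loses a factor of $\ell$ instead of $n$. We use this with polylogarithmic $\ell$. All testers in this section are one-sided.

### 5.1 Testing all words

**Theorem 3.** *There is an infinite good family of cyclic codes over an alphabet of size 8, each with*

1. *a nonadaptive $O(1)$-query tester satisfying $R(y)=\Omega(\operatorname{dist}(y,C)/\log^3n)$ for all $y$;*
2. *an adaptive $O(\log n)$-query tester satisfying $R(y)\ge\operatorname{dist}(y,C)/4$ for all $y$.*

With Theorems 1 and 2, this shows that the best margin is $(\log n)^{-\Theta(1)}$ for every sufficiently large constant $q$, along these lengths.

### 5.2 Testing words near the code

The word in Theorem 1 lies within $2\varepsilon$ of the code. For such words the theorem is sharp up to a factor of $\log\log n$ when $q$ is a large constant. The query bound it implies is sharp up to a factor of $\log\log\log n$.

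**Theorem 4.** *There are $\varepsilon_0>0$ and an infinite good family of cyclic codes over an alphabet of size 8, each with two testers that satisfy the following whenever $\operatorname{dist}(y,C)\le\varepsilon_0$.*

1. *The first makes $O(1)$ nonadaptive queries and has $R(y)=\Omega(\operatorname{dist}(y,C)/\log n)$.*
2. *The second makes $O(\log\log n)$ adaptive queries and has $R(y)\ge\operatorname{dist}(y,C)/4$.*

## 6 Conclusion

Averaging over shifts limits the margin of a local test, and the limit excludes good locally testable cyclic codes. Nonlinearity raises the attainable margin from zero to an inverse power of $\log n$, but no further.

Two quantitative gaps remain for one-sided testers of arbitrary words. At constant query complexity, the optimal power of $\log n$ lies between 1 and 3. At constant margin, the number of queries lies between $\Omega(\log\log n/\log\log\log n)$ and $O(\log n)$. Our results do not address whether good linear cyclic codes exist when testability is not required.

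## References

- N. Agarwal, K. Chandrasekaran, A. Kolla, V. Madan. On the expansion of group-based lifts. *SIAM J. Discrete Math.*, 2019.
- L. Babai, A. Shpilka, D. Štefankovič. Locally testable cyclic codes. *IEEE Trans. Inform. Theory*, 2005.
- E. Ben-Sasson, M. Sudan. Limits on the rate of locally testable affine-invariant codes. *RANDOM*, 2011.
- A. Bhattacharyya, S. Gopi. Lower bounds for constant query affine-invariant LCCs and LTCs. *ACM Trans. Comput. Theory*, 2017.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- C. Calabro, R. Impagliazzo, R. Paturi. A duality between clause width and clause density for SAT. *CCC*, 2006.
- M. Campos, W. Samotij. Towards an optimal hypergraph container lemma. Preprint, 2024.
- I. Dinur, S. Evra, R. Livne, A. Lubotzky, S. Mozes. Locally testable codes with constant rate, distance, and locality. *STOC*, 2022.
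- I. Dinur, T. Kaufman. Dense locally testable codes cannot have constant rate and distance. *RANDOM*, 2011.
- I. Dinur, M. Sudan, A. Wigderson. Robust local testability of tensor products of LDPC codes. *RANDOM*, 2006.
- J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 2008.
- O. Goldreich, L. Trevisan. Three theorems regarding testing graph properties. *Random Structures Algorithms*, 2003.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.
- A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.
- P. Panteleev, G. Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. *STOC*, 2022a.
- P. Panteleev, G. Kalachev. Quantum LDPC codes with almost linear minimum distance. *IEEE Trans. Inform. Theory*, 2022b.
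- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- V. Singla, S. Ge, R. Basri, D. Jacobs. Shift invariance can reduce adversarial robustness. *NeurIPS*, 2021.
- M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 1996.

---

# Supplementary Material

## 7 Proof of Theorem 1 and Lemmas 1 and 2

Given a partition of $\Gamma$ into cells, let $\operatorname{cut}(a)$ be the fraction of $v\in\Gamma$ for which $v$ and $v+a$ lie in different cells. The two lemmas used below are proved at the end of this section.

**Proof of Theorem 1.** For $a\ne0$ let
$$\mu(a)=\sum_F w_F\cdot\#\{(u,v):u,v\text{ are positions of }F,\ v-u=a\}.$$
Then $\sum_a\mu(a)\le W:=q^2|\Sigma|^q$. Exactly one shift takes a given ordered pair to another with the same difference. So for $u\ne v$,
$$\sum_{F:\ u,v\text{ are positions of }F}\bar w_F=\frac{\mu(v-u)}n.\tag{2}$$

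Put $L=\lceil\log n\rceil$ and $k=\lfloor\log n/(2\log L)\rfloor$. Call $a$ *heavy* if $\mu(a)>W/k$. There are at most $k$ heavy offsets. Lemma 2 gives a partition into cells of size at most $L^k\le\sqrt n$ with
$$\sum_{a\text{ heavy}}\mu(a)\operatorname{cut}(a)\le 2W/L.\tag{3}$$

Take $c,c'$ and $\mathcal G$ from Lemma 1. Adding cells one at a time, form a union of cells $U$ that contains between $\varepsilon n$ and $\varepsilon n+\sqrt n$ of the positions where $c$ and $c'$ differ. Let $y$ equal $c'$ on $U$ and $c$ elsewhere. For $n\ge\varepsilon^{-2}$ we have $\varepsilon\le\operatorname{dist}(y,c)\le2\varepsilon$. Every other codeword is at distance at least $\delta-2\varepsilon\ge\varepsilon$ from $y$.

If $G\in\mathcal G$ is contained in $y$, it has a position $u\in U$ and a position $v\notin U$, since it is contained in neither $c$ nor $c'$. Choose one such pair for each such $G$, and let $P$ be the set of chosen pairs.

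Suppose $\bar w_F>0$ and $F\subseteq y$. The tester is one-sided and $C$ is shift invariant, so no codeword contains $F$. Hence $F$ contains a member of $\mathcal G$, and its positions include a pair from $P$. By (2),
$$\bar R(y)\le\sum_{(u,v)\in P}\frac{\mu(v-u)}n.$$
Every pair in $P$ is separated by the partition. Pairs with a heavy offset therefore contribute at most $2W/L$, by (3). The others contribute at most $|\mathcal G|W/(kn)$. Thus
$$\bar R(y)\le q^2|\Sigma|^q\left(\frac2L+\frac{|\Sigma|(8Mq^3)^q}{k}\right)\le(Kq)^{3q}\frac{\log\log n}{\log n},$$
where $K$ depends only on $|\Sigma|$ and the constant $M$ of Lemma 1. By (1), some shift of $y$ has the required properties. ∎

For Note 1, average over the doubly transitive group and use singleton cells. The left side of (2) is then the same for all pairs, and so is at most $W/(n(n-1))$. This gives $\bar R(y)\le|\mathcal G|W/(n(n-1))$, which is the stated bound.

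**Lemma 1.** *For every $\Sigma$ and $\rho>0$ there is an integer $M$ with the following property. If $|C|\ge2^{\rho n}$ and $q\ge1$, there are distinct $c,c'\in C$ and a family $\mathcal G$ of at most $|\Sigma|n(8Mq^3)^q$ patterns such that*

1. *neither $c$ nor $c'$ contains a member of $\mathcal G$;*
2. *every pattern of size at most $q$ that lies in no codeword contains a member of $\mathcal G$.*

**Proof.** Let $N=|\Sigma|n$. Choose $M\ge2$ with $|\Sigma|\,h_2(1/M)<\rho$, where $h_2$ is binary entropy. Put $\kappa=8Mq^3$. For $h\ge1$ put $\theta_h=\kappa^h/(4q)$, which is a positive integer.

*The procedure.* Fix $c\in C$. Start with the family of inclusion-minimal patterns of size at most $q$ that lie in no codeword. Call a pair $(Z,s)$ *crowded* if $1\le|Z|<s$ and at least $\theta_{s-|Z|}$ members of size $s$ contain $Z$.

While a crowded pair exists, choose one with $s$ smallest and, subject to that, $|Z|$ largest. Then proceed as follows.

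- If $Z\not\subseteq c$, insert $Z$.
- If $Z\subseteq c$, choose exactly $\theta_{s-|Z|}$ members $F\supset Z$ of size $s$, and insert the sets $F\setminus Z$. Call this a *positive* step.

In either case, delete all members that properly contain an inserted set. Break ties by a fixed rule that depends only on the current family.

Each inserted set is a nonempty proper subset of a member, and sets inserted together have equal size. So the family remains an antichain and its upward closure strictly grows. In particular the procedure stops, and the final family satisfies property 2. At no time does $c$ contain a member.

The final family has no crowded pair with $|Z|=1$. It therefore has at most $N\kappa^{h-1}$ members of size $h$, and at most $N\kappa^q$ in all.

*A bound on inserted members.* We claim that at all times, for $1\le|Y|<h$, at most $2\theta_{h-|Y|}$ of the current members of size $h$ that contain $Y$ are inserted ones. This number can grow only at a step $(Z,s)$ with $s>h$. Before that step it is below $\theta_{h-|Y|}$, since $s$ is minimal.

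A step that is not positive adds at most one. A positive step adds at most the number of members of size $s$ that contain $Z\cup Y$, and it adds none unless $Y\cap Z=\emptyset$ and $h=s-|Z|$. That number is below $\theta_{h-|Y|}$, since $|Z|$ is maximal. This proves the claim.

*Counting positive steps.* Let $a_h$ be the total number of inserted sets of size $h$. Each either survives to the end or is deleted when a smaller set is inserted. By the claim,
$$a_h\le N\kappa^{h-1}+\sum_{j<h}2\theta_{h-j}\,a_j.$$
Divide by $\kappa^h$ and sum over $h\le q$. For $x=\sum_h a_h\kappa^{-h}$ this gives $x\le qN/\kappa+x/2$, so $x\le2qN/\kappa$. Each positive step contributes $1/(4q)$ to $x$. Hence there are at most $8q^2N/\kappa$ positive steps.

*Two codewords with the same run.* Let $J(c)\subseteq c$ be the union of the sets $Z$ from the positive steps. Then $|J(c)|\le8q^3N/\kappa=N/M$. There are at most $2^{h_2(1/M)N}<|C|$ subsets of $\Gamma\times\Sigma$ of at most this size, so two distinct codewords satisfy $J(c)=J(c')$.

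Their runs coincide, by induction on the steps. Indeed, if the chosen $Z$ lies in $c$, then $Z\subseteq J(c)=J(c')\subseteq c'$, and the converse holds in the same way. Let $\mathcal G$ be their common final family. ∎

**Lemma 2.** *Let $D\subseteq\Gamma$ have at most $k$ elements, let $\mu\ge0$ on $D$, and let $L$ be a positive integer. There is a partition of $\Gamma$ into cells of size at most $L^k$ with*
$$\sum_{a\in D}\mu(a)\operatorname{cut}(a)\le\frac2L\sum_{a\in D}\mu(a).$$

**Proof.** List $D$ as $a_1,\dots,a_k$, padding with zeros. Let $m(u)$ be the number of ways to write $u=\sum_i n_ia_i$ with integers $0\le n_i<L$. Put
$$B_v=\{(u,j):u\in\Gamma,\ 1\le j\le m(u-v)\}.$$
Then $|B_v|=L^k$. Moving the box of coefficients by one step in one direction shows that $|B_v\triangle B_{v+a}|\le2L^{k-1}$ for $a\in D$.

Order all pairs $(u,j)$ uniformly at random. Put $v$ and $v'$ in the same cell when $B_v$ and $B_{v'}$ have the same first element. Each pair belongs to at most $L^k$ of the sets $B_v$, which bounds the cell size. The probability that $v$ and $v+a$ are separated is $|B_v\triangle B_{v+a}|/|B_v\cup B_{v+a}|\le2/L$. So the required inequality holds in expectation, and hence for some order. ∎

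## 8 Proof of Theorem 2

Implied constants in this section depend on $\Sigma,\rho,\delta,q$.

**Proof.** Write the shift average of $R$ as $\bar R(y)=\mathbb E\,\varphi(y_{v_1},\dots,y_{v_q})$. Here $\varphi$ is a random $[0,1]$-valued function, and $A=(v_1,\dots,v_q)$ is a random tuple of distinct positions, padded if necessary, to which a uniform shift has been added. Each $v_t$ is then uniform and independent of the differences within $A$. Let $\mu(a)$ be the expected number of ordered pairs of distinct positions of $A$ with difference $a$. Then $\sum_a\mu(a)\le q^2$.

*Scales and cells.* Put $k_0=\lfloor(\log n)^{2\beta}\rfloor$ and $k_{j+1}=k_j^4$, so that $k_q\le\sqrt{\log n}$. For $0\le j\le q$ let
$$D_j=\{0\}\cup\{a:\mu(a)>q^2/k_j\}.$$
These sets are nested, and $|D_j|\le k_j$. Apply Lemma 2 to $D_q$ with $L=\lceil\log n\rceil$. For large $n$ the cells have size at most $\sqrt n$.

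Call $A$ *split* if two of its positions have difference in $D_q$ and lie in different cells. This has probability at most $2q^2/L$.

*The spliced word.* Let $S$ contain each position independently with probability $\alpha=\rho/(2|\Sigma|)$. Let $X$ be uniform in $C$ and independent of $S$. Let $X'$ be uniform among the codewords that agree with $X$ on $S$. Independently of these, let $U$ include each cell independently with probability $\delta/2$. Define $Y$ to be $X'$ on $U$ and $X$ elsewhere. All of these are independent of $(A,\varphi)$.

Given $S$, the probability that $X=X'$ is at most $|\Sigma|^{|S|}/|C|$. The mean of this bound is at most $e^{\alpha|\Sigma|n}2^{-\rho n}=e^{-\Omega(n)}$.

Given distinct $X$ and $X'$, the distance from $Y$ to $X$ has mean in $[\delta^2/2,\delta/2]$ and variance at most $n^{-1/2}$. If it is within $\delta^2/4$ of its mean, then $Y$ is at distance at least $\delta^2/4$ from every codeword. By Chebyshev's inequality,
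$$\Pr[\operatorname{dist}(Y,C)<\delta^2/4]=O(n^{-1/2}).\tag{4}$$

*Local statistics.* Fix $S$, $U$ and an unsplit $A$. Given $X_S$, the words $X$ and $X'$ are independent and identically distributed. The relative entropy of $(X_S,X_A)$ with respect to $(X_S,Y_A)$ is therefore
$$I(X_{A\cap U};X_{A\setminus U}\mid X_S)=\sum_{t=1}^q\Big[H(X_{v_t}\mid X_S,X_{A'_t})-H(X_{v_t}\mid X_S,X_{A_t})\Big].\tag{5}$$
Here $A_t=\{v_1,\dots,v_{t-1}\}$, and $A'_t$ is the part of $A_t$ on the same side of $U$ as $v_t$.

For $0\le j<q$, and for any $A$, define
$$B_{t,j}=A_t\setminus(v_t+D_{j+1}),\qquad I_{t,j}=I(X_{v_t+D_j};X_{B_{t,j}}\mid X_S).$$
The set $A_t-v_t$ has fewer than $q$ elements, so it misses one of the $q$ sets $D_{j+1}\setminus D_j$. For this $j$ we have $A_t=P\cup B_{t,j}$, where $P=A_t\cap(v_t+D_j)$. Since $A$ is unsplit, $P\subseteq A'_t$. The $t$-th term of (5) is thus at most
$$I(X_{v_t};X_{B_{t,j}}\mid X_S,X_P)\le I_{t,j},$$
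by the chain rule. So (5) is at most $\sum_{t,j}I_{t,j}$.

*Rare offsets add little information.* Fix $t$ and $j$. Now let $S$ and $A$ be random, conditioned only on $v_t=v$, and write $B=B_{t,j}$. Each position lies in $B$ with probability at most $q^2/k_{j+1}$.

The density of the law of $S\cup B$ with respect to the law of $S$ is $\mathbb E_B\,\alpha^{-|B|}\mathbf 1[B\subseteq S]$. If $B'$ is an independent copy of $B$, the second moment of this density is
$$\mathbb E\,\alpha^{-|B\cap B'|}\le1+\alpha^{-q}q^3/k_{j+1}.$$
By Cauchy–Schwarz, the two laws are at total variation distance $O(k_{j+1}^{-1/2})$. The set function $h(T)=H(X_{v+D_j}\mid X_T)$ takes values in $[0,k_j\log|\Sigma|]$. Hence
$$\mathbb E\,I_{t,j}=\mathbb E[h(S)-h(S\cup B)]=O\big(k_jk_{j+1}^{-1/2}\big)=O(1/k_0).$$

*Conclusion.* Pinsker's and Jensen's inequalities, with the bound on split tuples, give
$$|\mathbb E\bar R(Y)-\mathbb E\bar R(X)|\le O(k_0^{-1/2})+2q^2/L=O\big((\log n)^{-\beta}\big).$$
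Shift invariance gives $\mathbb E\bar R(X)\le\max_CR$. Since $0\le\bar R\le1$, it follows from (4) that some outcome $y$ has $\operatorname{dist}(y,C)\ge\delta^2/4$ and $\bar R(y)\le\max_CR+O((\log n)^{-\beta})$. Some shift of $y$ satisfies the same bound for $R$. ∎

## 9 Proof of Theorems 3 and 4 and Lemma 3

We use two published results. The code $C_0\otimes C_0$ consists of the matrices whose rows and columns all lie in $C_0$.

**Fact A** (Dinur et al., 2022, building on Dinur et al., 2006). There are $\delta_0,\tau\in(0,1]$ such that, for infinitely many $\Delta$, some linear code $C_0\subseteq\mathbb F_2^\Delta$ has dimension at least $7\Delta/8$, distance at least $\delta_0$, and the following property. Suppose $w_1$ has all rows in $C_0$, $w_2$ has all columns in $C_0$, and these $\Delta\times\Delta$ matrices differ in $p$ entries. Then some $w\in C_0\otimes C_0$ satisfies
$$\#\{\text{rows where }w\ne w_1\}+\#\{\text{columns where }w\ne w_2\}\le p/(\tau\Delta).$$

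**Fact B** (Agarwal et al., 2019, applied to the graphs of Friedman, 2008). There is an absolute constant $c_1$ with the following property. For each $\Delta\ge3$ and all large $m$, some simple $\Delta$-regular graph on $b=\Theta_\Delta(\log m)$ vertices, with $4\mid b$, has a $\mathbb Z_m$-lift $(V,E)$ whose adjacency eigenvalues, apart from the top one, are at most $\lambda=c_1\sqrt\Delta$ in absolute value.

In such a lift, $\mathbb Z_m$ acts by automorphisms, freely on vertices and on edges, and the quotient is the base graph. Thus $|V|=bm$ and $|E|=e_0m$, where $e_0=b\Delta/2$ is even.

Fix $\Delta$ from Fact A with $\lambda/\Delta\le\min(\delta_0/4,\tau/8)$. Order the set $E(u)$ of edges at each vertex $u$ by lifting an order from the base graph. If a real function $\phi$ on $V$ is supported on at most $\sigma|V|$ vertices, splitting off its constant part gives
$$\sum_u\sum_{u'\sim u}\phi(u)\phi(u')\le(\sigma\Delta+\lambda)\|\phi\|_2^2.\tag{6}$$

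Let $T\subseteq\mathbb F_2^E$ consist of the words whose restriction to every $E(u)$ lies in $C_0$. Counting constraints gives $\dim T\ge3|E|/4$. Every vertex touched by a nonzero word of $T$ meets at least $\delta_0\Delta$ of its edges. By (6), these vertices have density at least $\delta_0/2$. So $T$ has distance at least $\delta_0^2/2$.

**Proof of Theorem 3.** Let $\mathbb Z_m$ act on $E\times E$ by $(e,e')\mapsto(e+g,e'-g)$, and in the same way on $V\times V$. Our binary words are the invariant functions $f:E\times E\to\mathbb F_2$, with one position for each orbit. Let $Q$ consist of those whose rows and columns all lie in $T$.

The length is $n=m\ell$, where $\ell=e_0^2=\Theta(\log^2n)$. The map $(e,e')\mapsto(e+1,e')$ preserves $Q$ and permutes the positions in $\ell$ cycles of length $m$. We may therefore number the positions by $\mathbb Z_n$ so that this map is the shift by $\ell$.

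Up to the action, $Q$ is defined by at most $2(|V||E|/m)(\Delta/8)=n/2$ linear constraints. It lies in $T\otimes T$, so its distance is at least $\delta_0^4/4$. Hence $Q$ is good.

*The test.* Pick $z=(u,u')\in V\times V$ uniformly, and check that $f$ restricted to $E(u)\times E(u')$ lies in $C_0\otimes C_0$. This takes $\Delta^2$ queries. Let $\eta$ be the rejection probability. We claim that
$$\eta\ge\frac{\tau}{32\Delta b}\operatorname{dist}(f,Q).\tag{7}$$
We may assume $\eta\le\tau/(32\Delta b)$.

*Local correction.* Give each $z=(u,u')$ a *view* in $C_0\otimes C_0$, indexed by $E(u)\times E(u')$. Initially it is the restriction of $f$ if $z$ passes the test, and zero otherwise. In the Cartesian product graph on $V\times V$, the views at adjacent vertices overlap in a row or a column. Call the edge between them *disputed* if they differ there. Initially at most $2\Delta\eta|V|^2$ edges are disputed.

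Whenever changing one view would reduce the number of disputed edges, make that change on its whole orbit. Distinct vertices of an orbit differ in both coordinates, so they are not adjacent. The number of disputed edges therefore falls by at least one per changed view, and the views remain invariant.

When this process stops, let $r(z)$ be the number of disputed edges at $z$. The support of $r$ has at most $4\Delta\eta|V|^2$ vertices. Each line $\{u\}\times V$ or $V\times\{u'\}$ has $m$ disjoint translates. By invariance, the support has density at most $4\Delta\eta b\le\tau/8$ in every line.

*No disputes remain.* Fix $z$. Let $w_1$ consist of the rows supplied by its $\Delta$ neighbors in the first coordinate. Let $w_2$ consist of the columns supplied by its $\Delta$ neighbors in the second.

Each entry $(e,e')$ corresponds to a square of the product graph with a corner at $z$. If $w_1$ and $w_2$ differ at this entry, one of the two sides of the square not meeting $z$ is disputed. Distinct entries give distinct sides. So $w_1$ and $w_2$ differ in at most $\sum_{z'\sim z}r(z')$ entries.

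The matrix $w$ from Fact A cannot improve on the current view at $z$. Therefore
$$r(z)\le\frac1{\tau\Delta}\sum_{z'\sim z}r(z').$$
Multiply by $r(z)$, sum over $z$, and apply (6) on every line. This gives
$$\|r\|_2^2\le\frac{2(\tau\Delta/8+\lambda)}{\tau\Delta}\|r\|_2^2\le\tfrac12\|r\|_2^2,$$
so $r=0$.

The views now agree and define a word of $Q$. It differs from $f$ only at squares whose four corners each failed the test or had their view changed. Such vertices have density at most $(1+2\Delta)\eta$. Hence $\operatorname{dist}(f,Q)\le3\Delta\eta$, which proves (7).

Finally, apply Lemma 3 below with $\varepsilon_0=1$, $\gamma=\tau/(32\Delta b)$ and $\ell=e_0^2$. ∎

**Proof of Theorem 4.** Take $Q=T$. Number its positions so that it is invariant under the shift by $\ell=e_0=\Theta(\log n)$. The test checks the constraint at a random vertex.

Let $\varepsilon_0=\min(1/20,\delta_0/(4\Delta))$, and suppose $d=\operatorname{dist}(f,T)\le\varepsilon_0$. Let $F$ be the set of edges where $f$ differs from a nearest codeword, and let $U$ be the set of their endpoints. Then $|U|\le2|F|\le\delta_0|V|/4$, so (6) gives $2|F|\le\delta_0\Delta|U|/2$.

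A vertex of $U$ that passes the test meets at least $\delta_0\Delta$ edges of $F$. So at most half of $U$ passes, and at least $|U|/2\ge|F|/\Delta=d|V|/2$ vertices fail. Apply Lemma 3 with $\gamma=1/2$. ∎

It remains to add the marks that make these codes cyclic.

**Lemma 3.** *Let $\ell$ be a sufficiently large even divisor of $n$. Let $0<\gamma\le1$, and let either $\varepsilon_0=1$ or $\varepsilon_0\le1/20$. Suppose $Q\subseteq\{0,1\}^{\mathbb Z_n}$ has distance $\delta$ and is invariant under the shift by $\ell$. Suppose a one-sided nonadaptive $q$-query tester rejects $f$ with probability at least $\gamma\operatorname{dist}(f,Q)$ whenever $\operatorname{dist}(f,Q)\le\varepsilon_0$.*

*Then there is a cyclic code $C$ over $\{0,1\}^3$ with $|C|\ge|Q|$ and distance at least $\min(\delta,1/10)$. It has two one-sided testers that satisfy the following whenever $d=\operatorname{dist}(y,C)\le\varepsilon_0$.*

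1. *The first makes $q+4$ nonadaptive queries and has $R(y)\ge\gamma d/(4\ell)$.*
2. *The second makes $O(\log\ell+q/\gamma)$ adaptive queries and has $R(y)\ge d/4$.*

**Proof.** Let $s$ be the square wave with $s_v=1$ exactly when $(v\bmod\ell)<\ell/2$. Let $t$ be an $\ell$-periodic binary word with $\operatorname{dist}(t,t^j)\ge1/10$ for all $j\not\equiv0\pmod\ell$. A random periodic word has this property with positive probability. Indeed, for each such $j$ there are at least $\ell/3$ disjoint pairs $\{v,v+j\}$ in $\mathbb Z_\ell$, so Hoeffding's inequality and a union bound apply.

Define codes with three tracks by
$$C^j=\{(s^j,t^j,f^j):f\in Q\},\qquad C=\bigcup_jC^j.$$
The set $C^j$ depends only on $j\bmod\ell$. The code $C$ is cyclic and has the stated size and distance.

Let $\mathcal T_j$ be the test that compares the first two tracks of $y$ with $(s^j,t^j)$ at a random position, and runs the test for $Q$, shifted by $j$, on the third track. It always accepts $C^j$.

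We claim that every $\mathcal T_j$ rejects $y$ with probability at least $\gamma d/2$. Let $d_1$ be the distance of the first two tracks from $(s^j,t^j)$, and $d_2$ the distance of the third track from the shifted $Q$.

- If $\operatorname{dist}(y,C^j)\le\varepsilon_0$, then $d_2\le\varepsilon_0$. The rejection probability is at least $\max(d_1,\gamma d_2)\ge\gamma(d_1+d_2)/2\ge\gamma d/2$.
- Otherwise $\varepsilon_0\le1/20$, and $y$ is within $1/20$ of some $C^i$ with $i\not\equiv j$. The second track then gives $d_1\ge1/20\ge d$.

*The first tester.* Pick $v$ uniformly, and read the first track at $v-1$, $v$ and $v+\ell/2$. Reject if the last two values are equal. If the first two values are $0,1$, call $v$ a *mark* and run $\mathcal T_v$. All the queries can be made in advance. A word of $C^j$ has marks only at $v\equiv j\pmod\ell$, so it is accepted.

If the equality check rejects $y$ with probability at least $1/2$, we are done. Otherwise note that the values $(0,1)$ and $(1,0)$ occur equally often at $(v,v+\ell/2)$, so $(0,1)$ occurs for at least $n/4$ choices of $v$. Each such interval $(v,v+\ell/2]$ contains a mark, and each mark lies in at most $\ell/2$ of these intervals. There are therefore at least $n/(2\ell)$ marks, and $R(y)\ge\gamma d/(4\ell)$.

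*The second tester.* Read the first track at $0$ and $\ell/2$, and reject if the values are equal. Otherwise use binary search to find $v$ such that the values at $v-1$ and $v$ differ. Put $j=v$ if they are $0,1$, and $j=v+\ell/2$ if they are $1,0$. Run $\mathcal T_j$ independently $\lceil1/\gamma\rceil$ times.

A codeword yields its own $j$ modulo $\ell$ and is accepted. The word $y$ is rejected with probability at least $1-e^{-d/2}\ge d/4$. ∎
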